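\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A Sharp Converse to the Monte Carlo Bound for Random Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

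\begin{abstract}
We show that a self-consistent form of the Monte Carlo bound determines how many random features a given target needs when the outer coefficients are trained without constraint. The bound is correct up to a square for every model. It is correct up to a constant when its value on individual features decays more slowly than the Monte Carlo rate, and we find the exact worst-case loss for every faster polynomial decay. As an application, in dimension at least four, nondegenerate ReLU random-kernel networks of any depth gain at most a constant factor over one fixed shallow model.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

A random feature model draws functions $\psi_{z_1},\dots,\psi_{z_N}$ independently from a law $\rho$ and fits a linear combination of them. Its basic guarantee, due to Rahimi and Recht \cite{RR07,RR08}, is a Monte Carlo bound: a target $f=\int c(z)\psi_z\,d\rho(z)$ is approximated with mean squared error at most $N^{-1}\int c^2\|\psi_z\|^2d\rho$. A small norm in the associated reproducing kernel Hilbert space (RKHS) thus implies that few samples suffice. Leverage scores give finer guarantees of the same kind \cite{Bach17,RuRo17}.

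To compare two models one also needs to know when many samples are necessary. This is the central issue in the study of depth for compositional kernels \cite{CS09,DFS16,BB21}. Tian \cite{Tian25} introduced random-kernel networks, whose inner layers are deterministic kernels, and compared their depths by sample complexity. The shallow lower bound in that work comes from reading the Monte Carlo bound as a necessary condition. For trained coefficients this reading is not valid in general. If the features are $u\pm\gamma v$ with $u,v$ orthonormal and equally likely signs, then $v$ has RKHS norm $1/\gamma$, yet it lies in the span as soon as both features have been drawn.

The known lower bounds need further structure. They concern the worst target in a ball \cite{Bach17}, or bounded coefficients \cite{YS19}, or well separated parameters \cite{MX25}. Two-sided estimates for a fixed target are available when the feature vector satisfies concentration or hypercontractivity conditions \cite{DLLM20,MMM22,MS24,DLM24}. Defilippis, Loureiro and Misiakiewicz \cite{DLM24} point out that their concentration hypothesis excludes many nonlinear models, and expect their formula to hold much more widely.

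In this paper we prove a converse that applies to every random feature model, and hence to random-kernel networks with any generator, sampling measure and depth. The Monte Carlo bound needs one change. The variance of a feature must be measured by the bound itself, in place of $\|\psi_z\|^2$. This leads to the largest solution of
\begin{equation}\label{eq:intro}
\cR_M(f)=\inf_{c}\Big\{\Big\|f-\int c\,\psi_z\,d\rho\Big\|^2+\frac1M\int c(z)^2\,\cR_M(\psi_z)\,d\rho(z)\Big\}.
\end{equation}

To be precise, let $N(\epsilon)$ be the least number of features for which the expected least-squares error of $f$ is at most $\epsilon^2$. Let $M(\epsilon)$ be the least positive integer with $\cR_M(f)\le\epsilon^2$. For $\|f\|\le1$, $\epsilon\le1$ and any model, we prove (Theorem \ref{thm:square}) that
\[
M(2\epsilon)\le2N(\epsilon)^2,\qquad N(2\epsilon)\lesssim M(\epsilon)\log\big(2M(\epsilon)/\epsilon\big).
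\]
Our main result (Theorem \ref{thm:main}) assumes that $\cR_M(\psi_z)$ decays no faster than $M^{-\beta}$. It gives $N(\epsilon)\lesssim M(\epsilon)$ and $M(2\epsilon)\lesssim\Phi_\beta(N(\epsilon))$ for every target, where
\begin{equation}\label{eq:Phi}
\Phi_\beta(N)=\begin{cases}N,&0<\beta<1,\\ N\sqrt{\log(eN)},&\beta=1,\\ N^{2\beta/(1+\beta)},&\beta>1.\end{cases}
\end{equation}
The function $\Phi_\beta$ is optimal for every $\beta$ (Theorem \ref{thm:example}).

There are two consequences. Suppose first that all features have comparable leverage and the kernel eigenvalues decay like $i^{-1-\beta}$. If $\beta<1$, the scaling law known for Gaussian features holds up to constants for every target, without any concentration hypothesis. If $\beta\ge1$, it can fail by an arbitrarily large factor. Second, in dimension $d\ge4$, a nondegenerate ReLU random-kernel network with a diffuse sampling measure beats a fixed shallow model by at most a constant factor, uniformly in the target and the accuracy.

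Several ingredients come from earlier work. Equation \eqref{eq:intro} is a regularized population form of Tyler's equation \cite{Tyl87}, and is related to Forster's transform \cite{For02}. A version with noise appears as a replica prediction for Gaussian process learning curves \cite{MO02}. Our two upper bounds adapt the matrix Bernstein argument of \cite{Bach17} and the multilevel Monte Carlo method of \cite{WW07,Kri19}. The determinant estimate in Section \ref{sec:4} resembles comparisons of independent and volume sampling \cite{Der19}. To our knowledge, the lower bounds, the function $\Phi_\beta$ and the bootstrap that produces it are new.

\textbf{Organization.} Section \ref{sec:2} constructs $\cR_M$. Section \ref{sec:3} computes an example that exhibits the loss $\Phi_\beta$. Section \ref{sec:4} treats arbitrary models, and Section \ref{sec:5} proves the main theorem. Section \ref{sec:6} applies it to depth.

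\section{Self-Consistent Bounds for Random Features}\label{sec:2}

We first fix the class of models and give a meaning to \eqref{eq:intro}.

\textbf{Settings.} Let $\mu$ be a Borel probability measure on $X\subset\R^d$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2(\mu)$. A \emph{model} consists of a probability space $(Z,\rho)$ and a bounded measurable map $z\mapsto\psi_z\in L^2(\mu)$. For i.i.d.\ $z_j\sim\rho$, put
\[
V_N=\spn\{\psi_{z_1},\dots,\psi_{z_N}\},\qquad \cE_N(f)=\E\dist(f,V_N)^2 .
\]
Boundedness is no restriction, since rescaling the features does not change $V_N$. The random-kernel networks of \cite{Tian25} are the models with $z=(a,b,t)$, $K^{(0)}(a,x)=a\cdot x$, and
\begin{equation}\label{eq:rkn}
\psi^{(l)}_z(x)=K\big(K^{(l-1)}(a,x)+b,t\big),\qquad K^{(l)}(x,x')=\int_Z\psi_z^{(l)}(x)\psi_z^{(l)}(x')\,d\rho(z).
\end{equation}

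Let $Tc=\int c(z)\psi_z\,d\rho(z)$ for $c\in L^2(\rho)$, and $\Sigma=TT^*$. The RKHS $\cH$, viewed inside $L^2(\mu)$, is the range of $T$ with norm $\|g\|_{\cH}=\inf\{\|c\|_{L^2(\rho)}:Tc=g\}$. For real $M>0$ and bounded measurable $\tau\colon Z\to[0,\infty)$, define
\[
\cB_M[\tau](f)=\inf_{c\in L^2(\rho)}\Big\{\|f-Tc\|^2+\frac1M\int_Zc^2\tau\,d\rho\Big\}.
\]
This is at most $\|f\|^2$ and is nondecreasing in the function $\tau/M$. The classical Monte Carlo bound is the case $\tau(z)=\|\psi_z\|^2$.

Call $\tau$ a \emph{weight} if also $\inf\tau>0$. We shall use the ridge identity $\inf_c\{\|f-Sc\|^2+\|c\|^2\}=\langle f,(I+SS^*)^{-1}f\rangle$, valid for any bounded operator $S$ between Hilbert spaces. For a weight, it gives
\begin{equation}\label{eq:R}
\cB_M[\tau](f)=\langle f,Rf\rangle,\qquad R=\Big(I+M\int_Z\frac{\psi_z\otimes\psi_z}{\tau(z)}\,d\rho(z)\Big)^{-1}.
\end{equation}
Consequently,
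\begin{equation}\label{eq:white}
\int_Z\frac{R^{1/2}\psi_z\otimes R^{1/2}\psi_z}{\tau(z)}\,d\rho(z)=\frac{I-R}{M}\preceq\frac IM .
\end{equation}
For the constant weight $\tau=M\lambda$, the bound $\cB_M[\tau](f)$ equals
\[
\cA_\lambda(f)\coloneqq\inf_{g\in\cH}\big\{\|f-g\|^2+\lambda\|g\|_{\cH}^2\big\}=\lambda\langle f,(\Sigma+\lambda)^{-1}f\rangle .
\]
The \emph{leverage} of $z$ is $\ell_\lambda(z)=\cA_\lambda(\psi_z)/\lambda$. Its mean is $\cN(\lambda)=\tr\Sigma(\Sigma+\lambda)^{-1}$.

\begin{lem}\label{lem:fixed}
For $M>0$ and $\eta\ge0$, the equation $\tau(z)=\eta+\cB_M[\tau](\psi_z)$ has a solution $\tau_{M,\eta}$ that dominates every $\tau$ satisfying $\tau(z)\le\eta+\cB_M[\tau](\psi_z)$ for all $z$. This solution is nonincreasing in $M$, and
$\cB_M[\tau_{M,\eta}](f)\downarrow\cB_M[\tau_{M,0}](f)$ as $\eta\downarrow0$.
\end{lem}

\begin{proof}
If $\tau_j\downarrow\tau$, then $\cB_M[\tau_j](f)\downarrow\cB_M[\tau](f)$, by dominated convergence and an exchange of infima. Iterate the right side of the equation, starting from $\eta+\|\psi_z\|^2$. By monotonicity the iterates decrease and dominate every subsolution, so their limit is the required solution. Domination implies monotonicity in $M$ and in $\eta$. The limit of $\tau_{M,\eta}$ as $\eta\downarrow0$ solves the equation with $\eta=0$ and is at least $\tau_{M,0}$. Hence it equals $\tau_{M,0}$.
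\end{proof}

We now set
\[
\cR_M(f)\coloneqq\cB_M[\tau_{M,0}](f).
\]
Then $\tau_{M,0}(z)=\cR_M(\psi_z)$, so \eqref{eq:intro} holds, and $\cR_M$ is nonincreasing in $M$.

\section{Training Beyond the Bound: A Dyadic Example}\label{sec:3}

This section shows how far training can improve on $\cR_M$. We hide the target as a small perturbation of features indexed by a binary tree. Two sampled features that are close in the tree nearly cancel, and their difference reveals the target. We first compute $\cR_M$, and then average over all close pairs.

Fix $\beta>0$ and $0<\gamma\le1$. Let $Z=\{0,1\}^{\mathbb N}\times\{\pm1\}$ carry the uniform measure, and write $y|_k$ for the first $k$ digits of $y$. Choose an orthonormal family consisting of a vector $f_*$ and a vector $e_w$ for each finite binary word $w$. Define
\[
\phi_y=\sum_{k\ge0}2^{-k\beta/2}e_{y|_k},\qquad\psi_{(y,s)}=\phi_y+\gamma sf_* .
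\]
If the family consists of Walsh functions on $[0,1]$, this is a depth-one network \eqref{eq:rkn} with a bounded generator, with $a=1$, $b=0$ and $t$ encoding $(y,s)$. Unless stated otherwise, constants in this section depend only on $\beta$.

\begin{lem}\label{lem:tree}
For all $z$ and $0<\lambda\le1$ we have $\ell_\lambda(z)\asymp\lambda^{-1/(1+\beta)}$. For $M\ge\frac12$ we have $\cR_M=\cA_{\lambda_M}$, where $\cN(\lambda_M)=M$, and
\[
\lambda_M\asymp M^{-1-\beta},\qquad\cR_M(\psi_z)\asymp M^{-\beta},\qquad\cR_M(f_*)=\frac{\lambda_M}{\lambda_M+\gamma^2}.
\]
\end{lem}

\begin{proof}
The integral operator with kernel $\langle\phi_y,\phi_{y'}\rangle$ is $\sum_k2^{-k(1+\beta)}P_k$, where $P_k$ is conditional expectation given $y|_k$. The projections $P_k$ are nested and have rank $2^k$, so the $i$-th eigenvalue is $\asymp i^{-1-\beta}$. The nonzero eigenvalues of $\Sigma$ are these, together with $\gamma^2$ on $f_*$. Hence $\cN(\lambda)\asymp\min\{\lambda^{-1/(1+\beta)},\lambda^{-1}\}$.

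Flips of digits and of the sign act transitively on $Z$, preserve $\rho$, and are induced by isometries of $L^2(\mu)$. Thus $\ell_\lambda(z)=\cN(\lambda)$ for all $z$, and the iterates in Lemma \ref{lem:fixed} are constant functions. A positive constant $M\lambda$ solves the equation with $\eta=0$ exactly when $\cN(\lambda)=M$. Since $\cN$ decreases strictly and continuously from $\infty$ to $0$, we get $\tau_{M,0}=M\lambda_M$. The assertions follow.
\end{proof}

\begin{lem}\label{lem:pairs}
Let $0<\delta<1$ and $N\ge2/\delta$. Put $D=\{k:N\le2^k\le\delta N^2\}$ and $\bar w=\sum_{k\in D}2^{k(\beta-1)}$. Then
\[
\cE_N(f_*)\le\frac{C}{\gamma^2N^2\bar w}+16\delta .
\]
\end{lem}

\begin{proof}
For independent $z=(y,s)$ and $z'=(y',s')$, set
\[
w=\sum_{k\in D}2^{k\beta}1_{\{y|_k=y'|_k\}},\qquad U(z,z')=\tfrac12w\,(s-s')(\psi_z-\psi_{z'}).
\]
Then $\E[w\mid y]=\bar w$, $w\le\delta N^2\bar w$, and $\PP(w>0\mid y)\le1/N$. If the longest common prefix of $y$ and $y'$ has length $m$, then $w\le C2^{m\beta}$ and $\|\phi_y-\phi_{y'}\|^2\le C2^{-m\beta}$. Hence $w\|\phi_y-\phi_{y'}\|^2\le C$.

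Averaging over the signs gives
\[
\E U=\gamma\bar wf_*,\qquad\E[U\mid z]-\E U=\tfrac s2\,\E[w(\phi_y-\phi_{y'})\mid y].
\]
By Cauchy--Schwarz on the event $\{w>0\}$, the last vector has squared norm at most $C\bar w/N$. Also, $\E\|U\|^2\le C\bar w+4\gamma^2\delta N^2\bar w^2$.

The average $\hat U$ of $U(z_i,z_j)$ over $i<j\le N$ lies in $V_N$. Since $U$ is symmetric and disjoint pairs are independent, expanding the square gives
\[
\E\|\hat U-\E U\|^2\le\frac4N\,\E\big\|\E[U\mid z]-\E U\big\|^2+\frac4{N^2}\,\E\|U\|^2\le\frac{C\bar w}{N^2}+16\delta\gamma^2\bar w^2 .
\]
Divide by $\gamma^2\bar w^2$.
\end{proof}

\begin{thm}[Gain from training]\label{thm:example}
Let $\beta>0$ and $0<\delta<1$. There is $c=c(\beta,\delta)>0$ such that, for every sufficiently large $N$, one can choose $\gamma\in(0,1]$ with
\[
\cE_N(f_*)\le\delta,\qquad\cR_M(f_*)\ge1-\delta\quad\text{for all }M\le c\,\Phi_\beta(N).
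\]
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:pairs} with $\delta'=\delta/(C+16)$ and $\gamma^2=1/(\delta'N^2\bar w)$. This gives the first inequality, provided $\gamma\le1$. To bound $\bar w$ from below, keep its first term if $\beta<1$, all terms if $\beta=1$, and the last term if $\beta>1$. In each case
\[
N^2\bar w\ge c'(\beta,\delta)\,\Phi_\beta(N)^{1+\beta}
\]
for large $N$. In particular, $\gamma\le1$ for large $N$. For $M\ge\frac12$, Lemma \ref{lem:tree} gives $1-\cR_M(f_*)\le C\gamma^2M^{1+\beta}$. This is at most $\delta$ at $M=c\,\Phi_\beta(N)$ if $c$ is small, and smaller $M$ follow by monotonicity.
\end{proof}

\section{Sample Complexity of Arbitrary Models}\label{sec:4}

We next show that no model can beat $\cR_M$ by more than a square. In the two lemmas below, $\eta>0$, $\tau=\tau_{M,\eta}$, and $R$ is given by \eqref{eq:R}. Thus
\begin{equation}\label{eq:eta}
\tau(z)=\eta+\|R^{1/2}\psi_z\|^2,\qquad\langle f,Rf\rangle\downarrow\cR_M(f)\quad\text{as }\eta\downarrow0 .
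\end{equation}

\begin{lem}\label{lem:birthday}
If $M\ge N$, then $\cE_N(f)\ge\cR_M(f)\prod_{j=1}^N(1-j/M)$.
\end{lem}

\begin{proof}
Assume $f\ne0$, and let $e_1,\dots,e_N$ be the standard basis of $\R^N$. By \eqref{eq:eta},
\[
u_0=\frac{R^{1/2}f\oplus0}{\|R^{1/2}f\|},\qquad u_j=\frac{R^{1/2}\psi_{z_j}\oplus\sqrt\eta\,e_j}{\sqrt{\tau(z_j)}}\quad(1\le j\le N)
\]
are unit vectors in $L^2(\mu)\oplus\R^N$. Since $R\preceq I$,
\begin{equation}\label{eq:ridge}
\min_{\alpha\in\R^N}\Big\{\Big\|f-\sum_j\alpha_j\psi_{z_j}\Big\|^2+\eta|\alpha|^2\Big\}\ge\langle f,Rf\rangle\dist\big(u_0,\spn\{u_1,\dots,u_N\}\big)^2 .
\end{equation}
The Gram determinant $\Delta$ of $u_0,\dots,u_N$ is the product of the squared distances from each vector to the span of its predecessors, in any order. Placing $u_0$ last shows that the squared distance in \eqref{eq:ridge} is at least $\Delta$.

Now place $u_0$ first. The span of $u_0,\dots,u_{j-1}$ has dimension at most $j$, is independent of $z_j$, and is orthogonal to $0\oplus e_j$. By \eqref{eq:white}, the projection of $u_j$ onto it has conditional mean square at most $j/M$. Hence $\E\Delta\ge\prod_j(1-j/M)$. Take expectations in \eqref{eq:ridge} and let $\eta\downarrow0$. The left side decreases to $\cE_N(f)$.
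\end{proof}

\begin{lem}\label{lem:bernstein}
If $M\ge1$, then $\cE_N(f)\le2\cR_M(f)+8Me^{-N/(18M)}\|f\|^2$.
\end{lem}

\begin{proof}
We may assume $N\ge18M$. We use the following inequality \cite[Theorem 7.7.1]{Tro15}. Let $Y_j$ be independent centered symmetric matrices with $\lambda_{\max}(Y_j)\le L$ and $\sum\E Y_j^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+L/3$,
\[
\PP\Big(\lambda_{\max}\Big(\sum Y_j\Big)\ge t\Big)\le\frac{4\tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).
\]

Put $\xi_j=(M/\tau(z_j))^{1/2}R^{1/2}\psi_{z_j}$. Then $\|\xi_j\|^2\le M$, and $S=\E\,\xi_j\otimes\xi_j=I-R$ has trace at most $M$. Take
\[
Y_j=\frac{S-\xi_j\otimes\xi_j}N,\qquad L=\frac1N,\qquad V=\frac MN(S+e\otimes e),\qquad t=\frac12,
\]
where $e$ is a unit vector, so that $M/N\le\|V\|\le2M/N$. Apply the inequality to the compressions onto an increasing sequence of finite-dimensional subspaces that contain $e$ and have dense union. Outside an event of probability at most $8Me^{-N/(18M)}$, we obtain
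\[
R+\frac1N\sum_j\xi_j\otimes\xi_j\succeq\frac12I .
\]
Let $g$ be the projection of $f$ onto $V_N^\perp$. Testing this inequality on $R^{-1/2}g$ gives $\langle g,R^{-1}g\rangle\le2\|g\|^2$. Therefore $\|g\|^4=\langle f,g\rangle^2\le2\langle f,Rf\rangle\|g\|^2$. On the exceptional event use $\|g\|\le\|f\|$, and then let $\eta\downarrow0$.
\end{proof}

Let $N(f,\epsilon)$ and $M(f,\epsilon)$ be the least positive integers with $\cE_N(f)\le\epsilon^2$ and $\cR_M(f)\le\epsilon^2$, respectively. They are infinite if no such integer exists.

\begin{thm}[Sample complexity up to a square]\label{thm:square}
For every model, every $\|f\|\le1$ and every $0<\epsilon\le1$,
\[
M(f,2\epsilon)\le2N(f,\epsilon)^2,\qquad N(f,2\epsilon)\le\Big\lceil18M(f,\epsilon)\log\frac{4M(f,\epsilon)}{\epsilon^2}\Big\rceil .
\]
\end{thm}

\begin{proof}
For $M=2N^2$, the product in Lemma \ref{lem:birthday} is at least $1-N(N+1)/(2M)\ge\frac12$. The second inequality follows from Lemma \ref{lem:bernstein}.
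\end{proof}

\begin{rem}
The exponent $2$ cannot be lowered, by Theorem \ref{thm:example} with large $\beta$. Nor can the logarithm be dropped. If $\psi_z$ is uniform on $m\ge2$ orthonormal vectors, then on their span $\cR_m=0$, while $\cE_N(f)=(1-1/m)^N\|f\|^2$.
\end{rem}

\section{The Sharp Converse}\label{sec:5}

We now prove that the example of Section \ref{sec:3} is extremal.

Assumptions:
\begin{itemize}
\item[(A1)] $\inf_z\|\psi_z\|>0$. (Nonzero features can always be rescaled to achieve this.)
\item[(A2)] There are $\beta>0$ and $0<\theta\le1$ such that, for all $z$ and $\frac12\le M\le L$,
\[
\cR_L(\psi_z)\ge\theta\,(M/L)^\beta\,\cR_M(\psi_z).
\]
\end{itemize}
The lemmas are stated for supersolutions and subsolutions of the fixed-point equation, since these are easier to find in applications. They do not assume (A1) or (A2). We begin with the upper bound.

\begin{lem}\label{lem:upper}
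Let $\tau_M$, $M=1,2,4,\dots$, be weights, and let $A$ be a positive integer. Suppose that, for all $z$ and $M$,
\[
\cB_M[\tau_M](\psi_z)\le\tau_M(z)\le A\tau_{2M}(z),\qquad\|\psi_z\|^2\le A\tau_1(z).
\]
Then $\cE_{2AM}(f)\le\cB_M[\tau_M](f)$ for all $f$.
\end{lem}

\begin{proof}
Let $Q$ be the projection onto $V_N^\perp$, where $V_0=\{0\}$. Use $n$ further samples to form $\hat f=n^{-1}\sum_{j=N+1}^{N+n}c(z_j)\psi_{z_j}$. Conditioning on $Q$ gives
\[
\cE_{N+n}(f)\le\E\|Q(f-\hat f)\|^2\le\|f-Tc\|^2+\frac1n\int_Zc(z)^2\cE_N(\psi_z)\,d\rho(z).
\]
With $N=0$ and $n=A$, this yields $\cE_A\le\cB_1[\tau_1]$. If $\cE_N\le\cB_M[\tau_M]$, then $\cE_N(\psi_z)\le A\tau_{2M}(z)$, and so $\cE_{N+2AM}\le\cB_{2M}[\tau_{2M}]$. By induction, $\cE_{A(2M-1)}\le\cB_M[\tau_M]$.
\end{proof}

For the lower bound, fix weights $\tau_M$, indexed by real $M\ge1$, such that for all $z$ and $1\le M\le L$,
\begin{equation}\label{eq:sub}
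\tau_M(z)\le\cB_M[\tau_M](\psi_z),\qquad\theta(M/L)^\beta\tau_M(z)\le\tau_L(z)\le\tau_M(z).
\end{equation}
Let $R_M$ be the operator \eqref{eq:R} for $M$ and $\tau_M$. Put $r_M(z)=\langle\psi_z,R_M\psi_z\rangle\ge\tau_M(z)$ and
\begin{equation}\label{eq:norm}
|g|_M^2\coloneqq\langle g,R_M^{-1}g\rangle=\|g\|^2+M\int_Z\frac{\langle g,\psi_z\rangle^2}{\tau_M(z)}\,d\rho(z).
\end{equation}
These norms are nondecreasing in $M$, and $\langle g,\psi_z\rangle^2\le r_M(z)|g|_M^2$.

Our aim is to perturb $R_Mf$ slightly so that it becomes orthogonal to $V_N$. This is an interpolation problem at the sampled points, and we estimate its cost in three steps. First, the cost of general data is bounded by the cost of isolating one point from the others. Second, the tail of the isolation cost is bounded by the cost of general data at finer scales. Third, the two estimates close up into a contraction.

To keep all quantities finite, we regularize at a finest scale $\Lambda\ge1$, to be chosen later. For $1\le M\le\Lambda$, points $z_1,\dots,z_n$ and data $y\in\R^n$, let
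\begin{equation}\label{eq:q}
q_{n,M}(y)=\min_{g}\Big\{|g|_M^2+\sum_{j=1}^n\frac{(\langle g,\psi_{z_j}\rangle-y_j)^2}{\tau_\Lambda(z_j)}\Big\}=y^{\top}(G_M+D)^{-1}y .
\end{equation}
Here $(G_M)_{ij}=\langle\psi_{z_i},R_M\psi_{z_j}\rangle$ and $D=\operatorname{diag}(\tau_\Lambda(z_j))$, and the second equality is the ridge identity. Define the isolation cost and its normalized mean by
\[
\omega_{n,M}=q_{n,M}(1,0,\dots,0),\qquad\kappa(n,M)=\sup_z\tau_M(z)\,\E[\omega_{n,M}\mid z_1=z].
\]
By \eqref{eq:q}, $\omega_{n,M}$ is nondecreasing in $n$ and in $M$. Taking $g=0$ gives
\begin{equation}\label{eq:apriori}
\tau_M(z_1)\,\omega_{n,M}\le\tau_M(z_1)/\tau_\Lambda(z_1)\le\theta^{-1}(\Lambda/M)^\beta .
\end{equation}

\begin{lem}\label{lem:riccati}
Let $v\in L^2(\mu)$ and $y_j=\langle v,\psi_{z_j}\rangle$. Then $J_n\coloneqq\E\,q_{n,M}(y_1,\dots,y_n)$ is nondecreasing in $n$, and
\[
J_n\le\frac{4n}M\,\kappa(2n,M)\,|v|_M^2 .
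\]
\end{lem}

\begin{proof}
Monotonicity is clear from \eqref{eq:q}, and we may assume $J_n>0$. Take $m$ points, $n<m\le2n$, and put $W=(G_M+D)^{-1}$ and $\alpha=Wy$. By \eqref{eq:q}, deleting the first point has the same effect as minimizing $y^\top Wy$ over $y_1$. That lowers the value by $\alpha_1^2/W_{11}$. By exchangeability,
\[
J_m-J_{m-1}=\E[\alpha_1^2/W_{11}],\qquad J_m=m\,\E[y_1\alpha_1].
\]
Since $W_{11}=\omega_{m,M}$, equation \eqref{eq:norm} gives
\[
\E[y_1^2W_{11}]\le\kappa(2n,M)\int_Z\frac{\langle v,\psi_z\rangle^2}{\tau_M(z)}\,d\rho(z)\le\frac{\kappa(2n,M)|v|_M^2}M\eqqcolon w .
\]
Cauchy--Schwarz now yields $J_m^2\le4n^2w\,(J_m-J_{m-1})$. Hence
\[
\frac1{J_{m-1}}-\frac1{J_m}\ge\frac{J_m-J_{m-1}}{J_m^2}\ge\frac1{4n^2w}.
\]
Summing over $m=n+1,\dots,2n$ gives $1/J_n\ge1/(4nw)$.
\end{proof}

\begin{lem}\label{lem:tail}
For $1\le M\le L\le\Lambda$ and every $z$,
\[
\PP\Big(\omega_{n,M}>\frac{10}{\tau_L(z)}\ \Big|\ z_1=z\Big)\le\frac{16n}L\,\kappa(2n,L).
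\]
\end{lem}

\begin{proof}
Put $r=r_L(z)$ and $v=R_L\psi_z/r$, so that $\langle v,\psi_z\rangle=1$ and $|v|_L^2=1/r$. Consider \eqref{eq:q} at scale $L$, with the points $z_2,\dots,z_n$ and the data $\langle v,\psi_{z_j}\rangle$. Let $g$ be the minimizer and $q$ the minimum. By Lemma \ref{lem:riccati} and Markov's inequality, $q\le1/(4r)$ outside an event of probability at most $16n\kappa(2n,L)/L$.

Suppose $q\le1/(4r)$. Then $\langle g,\psi_z\rangle^2\le r|g|_L^2\le\frac14$, so $\langle v-g,\psi_z\rangle\ge\frac12$. Using $(v-g)/\langle v-g,\psi_z\rangle$ as a competitor in the definition of $\omega_{n,L}$, we get
\[
\omega_{n,M}\le\omega_{n,L}\le4\Big(|v-g|_L^2+\sum_{j=2}^n\frac{\langle v-g,\psi_{z_j}\rangle^2}{\tau_\Lambda(z_j)}\Big)\le4\Big(\frac2r+2q\Big)\le\frac{10}r\le\frac{10}{\tau_L(z)}.\qedhere
\]
\end{proof}

Set
\[
C_0=\frac{10}\theta\max\{2^\beta,16\beta\},\qquad\Gamma(M)=\int_1^{\Lambda/M}t^{\beta-2}\,dt .
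\]

\begin{lem}\label{lem:boot}
If $n\ge1$ and $2C_0n\le M\le\Lambda$, then
\[
\kappa(n,M)\le C_0+2C_0^2\,\frac nM\,\Gamma(M).
\]
\end{lem}

\begin{proof}
Let $F\ge0$ be the least constant such that $\kappa(n,M)\le C_0+F\frac nM\Gamma(M)$ for all pairs $(n,M)$ in the stated range. It is finite by \eqref{eq:apriori}. Indeed, $\kappa\le C_0$ when $M\ge\Lambda/2$. For $M<\Lambda/2$, the quantity $\kappa$ is bounded and $\frac nM\Gamma(M)\ge\Lambda^{-1}\int_1^2t^{\beta-2}dt$.

Fix a pair in the range with $M<\Lambda/2$. Condition on $z_1=z$, and put $Y=\theta\tau_M(z)\omega_{n,M}/10$. By \eqref{eq:apriori}, $Y\le(\Lambda/M)^\beta$. For $2\le t\le\Lambda/M$, the event $Y>t^\beta$ implies $\omega_{n,M}>10/\tau_{tM}(z)$, by \eqref{eq:sub}. The pair $(2n,tM)$ is again in the range, so Lemma \ref{lem:tail} gives
\[
\PP(Y>t^\beta)\le\frac{16n}{tM}\Big(C_0+F\,\frac{2n}{tM}\,\Gamma(tM)\Big).
\]
A change of variables shows that
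\[
\Gamma(tM)=t^{1-\beta}\int_t^{\Lambda/M}u^{\beta-2}\,du\le t^{1-\beta}\,\Gamma(M).
\]
Insert both bounds into $\E Y\le2^\beta+\int_2^{\Lambda/M}\beta t^{\beta-1}\PP(Y>t^\beta)\,dt$, and take the supremum over $z$. This gives
\begin{align*}
\kappa(n,M)&\le C_0+C_0\frac nM\Big(C_0\Gamma(M)+F\,\frac{2n}M\,\Gamma(M)\int_2^\infty\frac{dt}{t^2}\Big)\\
&\le C_0+\Big(C_0^2+\frac F2\Big)\frac nM\,\Gamma(M).
\end{align*}
By minimality, $F\le C_0^2+F/2$.
\end{proof}

It remains to remove the regularization and return to the target.

\begin{lem}\label{lem:lower}
Assume \eqref{eq:sub}, and let $0<\delta<1$. There is $C=C(\beta,\theta,\delta)$ such that, for all $f$ and $N\ge1$,
\[
\cE_N(f)\ge(1-\delta)\,\cB_M[\tau_M](f)\qquad\text{whenever }M\ge C\,\Phi_\beta(N).
\]
\end{lem}

\begin{proof}
Let $M\ge4C_0N$ and $\Lambda=\max\{M,8N^2/\delta\}$. The unit vectors $u_j=R_\Lambda^{1/2}\psi_{z_j}/r_\Lambda(z_j)^{1/2}$ satisfy $\E\,u_j\otimes u_j\preceq I/\Lambda$, by \eqref{eq:white} and $r_\Lambda\ge\tau_\Lambda$. Hence $\E\sum_{i\ne j}\langle u_i,u_j\rangle^2\le N^2/\Lambda$. So this sum is at most $\frac14$ on an event $\Omega$ of probability at least $1-\delta/2$. On $\Omega$ the Gram matrix of $u_1,\dots,u_N$ is at least $\frac12I$, whence
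\[
G_M\succeq G_\Lambda\succeq\tfrac12D,\qquad G_M^{-1}\preceq3(G_M+D)^{-1}.
\]

Put $v=R_Mf$ and $y_j=\langle v,\psi_{z_j}\rangle$. On $\Omega$, let $g=\sum_j(G_M^{-1}y)_jR_M\psi_{z_j}$. Then $v-g$ is orthogonal to $V_N$, and $|g|_M^2=y^\top G_M^{-1}y\le3q_{N,M}(y)$. Since $\|\cdot\|\le|\cdot|_M$ and $f=R_M^{-1}v$,
\begin{align*}
\dist(f,V_N)^2&\ge2\langle f,v-g\rangle-\|v-g\|^2\\
&\ge2\langle f,v-g\rangle-|v-g|_M^2=|v|_M^2-|g|_M^2 .
\end{align*}
Here $|v|_M^2=\cB_M[\tau_M](f)$. Integrate over $\Omega$ and apply Lemmas \ref{lem:riccati} and \ref{lem:boot} to get
\[
\cE_N(f)\ge\Big(1-\frac\delta2-12C_0\frac NM-48C_0^2\,\frac{N^2}{M^2}\,\Gamma(M)\Big)\cB_M[\tau_M](f).
\]
Finally,
\[
\Gamma(M)\le\begin{cases}1/(1-\beta),&\beta<1,\\ \log(8N/\delta),&\beta=1,\\ \big(8N^2/(\delta M)\big)^{\beta-1}/(\beta-1),&\beta>1.\end{cases}
\]
In each case the last two terms in the bracket total at most $\delta/2$ once $M\ge C\Phi_\beta(N)$.
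\end{proof}

\begin{thm}[Sharp converse to the Monte Carlo bound]\label{thm:main}
Assume (A1)--(A2), and let $0<\delta<1$. There is $C=C(\beta,\theta,\delta)$ such that, for every $f\in L^2(\mu)$ and all $N,M\ge1$,
\begin{align}
\cE_N(f)&\le\cR_M(f)&&\text{if }N\ge CM,\label{eq:up}\\
\cE_N(f)&\ge(1-\delta)\,\cR_M(f)&&\text{if }M\ge C\,\Phi_\beta(N).\label{eq:low}
\end{align}
For no $\beta>0$ can $\Phi_\beta$ be replaced by a function that is $o(\Phi_\beta)$. If $\beta<1$, then
\[
\cE_N(f)\asymp\cR_N(f)\qquad\text{for all $f$ and }N\ge1,
\]
with constants depending only on $\beta$ and $\theta$.
\end{thm}

\begin{proof}
For $M=\frac12$ and the weight $\frac12\|\psi_z\|^2$, the operator \eqref{eq:R} satisfies $R\succeq\frac12I$. This weight is therefore a subsolution, and Lemma \ref{lem:fixed} gives
\begin{equation}\label{eq:half}
\cR_{1/2}(f)\ge\tfrac12\|f\|^2 .
\end{equation}
By (A1), (A2) and \eqref{eq:half}, the functions $\tau_M(z)=\cR_M(\psi_z)$ are weights. They satisfy \eqref{eq:sub}, so Lemma \ref{lem:lower} gives \eqref{eq:low}. They also satisfy the hypotheses of Lemma \ref{lem:upper} with $A=\lceil2^{1+\beta}/\theta\rceil$. Rounding $M$ up to a power of two gives \eqref{eq:up}.

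By Lemma \ref{lem:tree}, the models of Section \ref{sec:3} satisfy (A1)--(A2) with $\theta$ depending only on $\beta$. Theorem \ref{thm:example}, applied with a sufficiently small parameter in place of $\delta$, then shows that $\Phi_\beta$ is optimal.

Finally, (A2) and \eqref{eq:intro} imply $\cR_L\ge\theta(M/L)^{1+\beta}\cR_M$ for $\frac12\le M\le L$. Thus a constant factor in $M$ changes $\cR_M$ by at most a constant factor. For $\beta<1$, the last assertion follows from \eqref{eq:up} and \eqref{eq:low}, with \eqref{eq:half} covering the upper bound for $N<C$.
\end{proof}

Constant weights give a statement in terms of the RKHS norm alone.

\begin{cor}[RKHS norms and sample complexity]\label{cor:power}
Let $\beta>0$, $0<a_0\le1$ and $a_1\ge\max\{1,\sup_z\|\psi_z\|^2\}$. The following hold for all $f$, with positive constants $c,C$ depending only on $\beta,a_0,a_1$.
\begin{itemize}
\item[(i)] If $\ell_\lambda(z)\ge a_0\lambda^{-1/(1+\beta)}$ for all $z$ and $\lambda\le1$, then $\cE_N(f)\ge\frac12\cA_{\lambda}(f)$ for $\lambda=c\,\Phi_\beta(N)^{-1-\beta}$.
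\item[(ii)] If $\ell_\lambda(z)\le a_1\lambda^{-1/(1+\beta)}$ for all $z$ and $\lambda\le1$, then $\cE_N(f)\le\cA_{\lambda}(f)$ for $\lambda=CN^{-1-\beta}$ and $N\ge C$.
\item[(iii)] If both hypotheses hold and $\beta<1$, then for all $N\ge1$,
\begin{equation}\label{eq:law}
\cE_N(f)\asymp\inf_{g\in\cH}\big\{\|f-g\|^2+N^{-1-\beta}\|g\|_{\cH}^2\big\}.
\end{equation}
\end{itemize}
For every $\beta\ge1$, the statement corresponding to (iii) is false.
\end{cor}

\begin{proof}
For (i), take $\lambda_M=(a_0/M)^{1+\beta}$ and $\tau_M=M\lambda_M$. Then $\ell_{\lambda_M}\ge M$, so \eqref{eq:sub} holds with $\theta=1$, and Lemma \ref{lem:lower} applies.

In (ii), the hypothesis extends to $\lambda>1$ because $\ell_\lambda(z)\le\|\psi_z\|^2/\lambda$. Take $\lambda_M=(a_1/M)^{1+\beta}$ and $\tau_M=M\lambda_M$. Apply Lemma \ref{lem:upper} with $A=\lceil2^\beta\rceil$ and the largest power of two $M\le N/(2A)$.

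Part (iii) follows since $\cA_{t\lambda}\le t\cA_\lambda$ for $t\ge1$. The case $N<C$ is covered by $\|f\|^2\le(1+a_1/\lambda)\cA_\lambda(f)$.

For $\beta\ge1$ we have $\Phi_\beta(N)/N\to\infty$. Lemma \ref{lem:tree} and Theorem \ref{thm:example} then provide models with fixed $a_0,a_1$ in which the ratio of the two sides of \eqref{eq:law} is arbitrarily small.
\end{proof}

\begin{rem}[Comparison with Gaussian equivalents]
Under concentration hypotheses, the approximation error is described in \cite{DLLM20,DLM24} by $\cA_\lambda(f)$ with $\cN(\lambda)=N$. Under the two leverage bounds, this is comparable to the right side of \eqref{eq:law}. Those papers obtain a relative error tending to zero, which we do not. Corollary \ref{cor:power} shows instead when the formula survives, up to constants, with no concentration: comparable leverage guarantees it exactly when the eigenvalue exponent $1+\beta$ is below $2$.
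\end{rem}

\begin{rem}[A criterion for depth separation]
As $\lambda\downarrow0$, the ratio $\cA_\lambda(f)/\lambda$ increases to $\|f\|_{\cH}^2$, understood as $\infty$ outside $\cH$. So \eqref{eq:law} implies that $\cE_N(f)=O(N^{-1-\beta})$ exactly for $f\in\cH$, and that no nonzero target has a faster rate. Suppose two depths satisfy \eqref{eq:law} with the same $\beta$. Then the error of the first is at most a constant times that of the second, for all $f$ and $N$, if and only if the RKHS of the second embeds continuously in that of the first. In this regime, comparing depths through RKHS norms, as proposed in \cite{Tian25}, is justified.
\end{rem}

\section{Depth in Nondegenerate ReLU Random-Kernel Networks}\label{sec:6}

The constructions of \cite{Tian25} place atoms of $\rho$ on the features that represent the target. We now consider diffuse sampling. Let $X\subset\R^d$ be a closed ball with normalized Lebesgue measure, let $\sigma(u)=\max\{u,0\}$, and let
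\[
\psi_{(a,b)}(x)=\sigma\big(k(a,x)+b\big),\qquad k=K^{(l-1)} .
\]
The inner layers enter only through $k$. They may be built from $\rho$, as in \eqref{eq:rkn}, or from other measures.

Assumptions:
\begin{itemize}
\item[(B1)] $\rho$ has a bounded density $p$ and compact support $Z\subset\R^d\times\R$. Write $Z'$ for the projection of $Z$ to $\R^d$.
\item[(B2)] On a neighborhood of $Z'\times X$, the kernel $k$ is smooth and $\det\nabla_a\nabla_xk\ne0$.
\item[(B3)] For every $(a,b)\in Z$ there is an interior point $x$ of $X$ with $k(a,x)+b=0$ and $\nabla_xk(a,x)\neq0$.
\end{itemize}
For instance, let $l=2$ with a standard Gaussian first layer. Then $k$ is the arc-cosine kernel \cite{CS09} of $(a,1)$ and $(x,1)$, which is smooth for $a\ne x$. Its mixed Hessian $\E[ww^\top1_{\{w\cdot a+b>0,\;w\cdot x+b>0\}}]$ is positive definite. So (B2) holds whenever $Z'\cap X=\emptyset$. Assumption (B3) says that every unit switches on somewhere inside $X$.

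Put $s=(d+3)/2$ and $\beta=3/d$, and fix an integer $m>s$. Let $H^s(X)$ be the space of restrictions to $X$ of the Sobolev space $H^s(\R^d)$, and define
\[
\cS_h(f)=\inf_{g\in H^s(X)}\big\{\|f-g\|^2+h^{2s}\|g\|_{H^s(X)}^2\big\},\qquad0<h\le1 .
\]
If $\lambda=h^{2s}$, then $h^3/\lambda=\lambda^{-1/(1+\beta)}$. Constants below may depend on $X$, $k$ and $\rho$. Fourier transforms are normalized so that the inversion formula has no prefactor.

\begin{lem}\label{lem:sob}
Under (B1)--(B2), the RKHS $\cH$ embeds continuously in $H^s(X)$.
\end{lem}

\begin{proof}
We use H\"ormander's theorem \cite{Hor73}; see also \cite[Chapter IX, \S1.1]{Ste93}. If $\chi\in C_c^\infty(\R^{2d})$ and $\det\nabla_a\nabla_xk\ne0$ on its support, then the operator $u\mapsto\int e^{i\nu k(a,\cdot)}\chi(a,\cdot)u(a)\,da$ has norm at most $C(1+|\nu|)^{-d/2}$ on $L^2(\R^d)$.

Choose such a $\chi$ equal to $1$ on $Z'\times X$, and choose $\zeta\in C_c^\infty(\R)$ equal to $1$ on $k(Z'\times X)$. Given $c\in L^2(\rho)$, put
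\[
F(a,u)=\zeta(u)\int c(a,b)\,p(a,b)\,\sigma(u+b)\,db .
\]
Since $\sigma''$ is the Dirac mass, (B1) gives $\int\|F(a,\cdot)\|_{H^2(\R)}^2\,da\le C\|c\|_{L^2(\rho)}^2$. By Fourier inversion in $u$, we have $Tc=\sum_{j\ge0}f_j$ on $X$, where
\[
f_j(x)=\int_{\Omega_j}\int e^{i\nu k(a,x)}\chi(a,x)\hat F(a,\nu)\,da\,d\nu,
\]
with $\Omega_0=[-1,1]$ and $\Omega_j=\{2^{j-1}<|\nu|\le2^j\}$.

Let $\varepsilon_j^2=\int_{\Omega_j}(1+\nu^2)^2\|\hat F(\cdot,\nu)\|_{L^2}^2\,d\nu$, so that $\sum\varepsilon_j^2\le C\|c\|_{L^2(\rho)}^2$. Each derivative in $x$ changes the amplitude and contributes at most one factor $\nu$. H\"ormander's theorem and Cauchy--Schwarz in $\nu$ therefore give
\[
\|f_j\|_{H^n(\R^d)}\le C\,2^{j(n-d/2+1/2-2)}\varepsilon_j=C\,2^{j(n-s)}\varepsilon_j,\qquad n\in\{0,m\}.
\]
Put $w_j(\xi)=2^{2js}(1+2^{-j}|\xi|)^{2m}$. Then $\int w_j|\hat f_j|^2\le C\varepsilon_j^2$ and $\sum_jw_j(\xi)^{-1}\le C(1+|\xi|)^{-2s}$. Cauchy--Schwarz in $j$ yields $\|\sum f_j\|_{H^s}^2\le C\sum\varepsilon_j^2$.
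\end{proof}

\begin{lem}\label{lem:rough}
Under (B1)--(B3), $\cS_h(\psi_z)\ge ch^3$ for all $z\in Z$ and $0<h\le1$.
\end{lem}

\begin{proof}
By compactness of $Z$ and monotonicity in $h$, it suffices to treat small $h$ and $z=(a,b)$ near a fixed $z_0\in Z$. Take the point $x_0$ given by (B3) for $z_0$, and let $e$ be the unit vector along the gradient there. Write $\varphi=k(a,\cdot)+b$. On a fixed ball $B\subset X$ centered at $x_0$ we have $\partial_e\varphi\ge c$. By the implicit function theorem, $\varphi$ vanishes on a graph over a fixed $(d-1)$-dimensional disc orthogonal to $e$, and this graph lies in the concentric ball of half the radius.

Let $U$ be the set of $x$ such that $x+the$ lies on the graph for some $t\in[m-1,m-\frac12]$. Then $\mu(U)\ge ch$. For $x\in U$, the points $x+ihe$ with $0\le i\le m$ lie in $B$. The feature vanishes at the first $m$ of them and is at least $ch$ at the last. So its $m$-th difference satisfies $\|\Delta_{he}^m\psi_z\|_{L^2(U,\mu)}^2\ge ch^3$.

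On the other hand, $|e^{iu}-1|^m\le C|u|^s$. By Plancherel's theorem, every $g\in H^s(X)$ satisfies
\[
\|\Delta_{he}^m\psi_z\|_{L^2(U,\mu)}\le2^m\|\psi_z-g\|+Ch^s\|g\|_{H^s(X)} .\qedhere
\]
\end{proof}

We compare with one shallow model. Choose $r$ with $X\subset\{|x|\le r\}$, and take the features $\sigma(a\cdot x+b)$ with $(a,b)$ uniform on $S^{d-1}\times[-r-1,r+1]$. Quantities for this model carry the superscript $\mathrm{sh}$. The embedding in the next lemma is a known Radon transform argument (see \cite{MSX24,LMX25}), which we include for completeness.

\begin{lem}\label{lem:shallow}
$H^s(X)$ embeds continuously in $\cH^{\mathrm{sh}}$. Moreover, $\ell^{\mathrm{sh}}_\lambda(z)\le C\lambda^{-1/(1+\beta)}$ for all $z$ and $\lambda\le1$.
\end{lem}

\begin{proof}
For a real Schwartz function $g$, polar coordinates give
\[
g(x)=\int_{S^{d-1}}F_a(a\cdot x)\,da,\qquad F_a(u)=\frac12\int_{\R}e^{i\nu u}|\nu|^{d-1}\hat g(\nu a)\,d\nu .
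\]
By Plancherel's theorem,
\[
\int\|F_a\|_{H^2(\R)}^2\,da\le C\int(1+|\xi|)^4|\xi|^{d-1}|\hat g(\xi)|^2\,d\xi\le C\|g\|_{H^s}^2 .
\]
Let $\zeta\in C_c^\infty(-r-1,r+1)$ equal $1$ on $[-r,r]$. Then $F_a(u)=\int(\zeta F_a)''(-b)\,\sigma(u+b)\,db$ for $|u|\le r$. Hence $\|g\|_{\cH^{\mathrm{sh}}}\le C\|g\|_{H^s}$, and the embedding follows by density.

Next, let $\sigma_h$ be the convolution of $\sigma$ with a standard even mollifier supported in $[-h,h]$, and put $g(x)=\sigma_h(a\cdot x+b)$. The function $\sigma_h-\sigma$ is $O(h)$ and vanishes outside $[-h,h]$. So $\|\psi^{\mathrm{sh}}_z-g\|^2\le Ch^3$. Likewise $\|g\|_{H^n(X)}^2\le Ch^{3-2n}$ for integers $n\ge2$, and by interpolation also for $n=s$. Thus $\cA^{\mathrm{sh}}_{h^{2s}}(\psi^{\mathrm{sh}}_z)\le C\cS_h(\psi^{\mathrm{sh}}_z)\le Ch^3$.
\end{proof}

\begin{thm}[No depth separation under diffuse sampling]\label{thm:depth}
Let $d\ge4$, and consider a ReLU random-kernel network of any depth satisfying (B1)--(B3). There is an integer $C$ such that, for every $f\in L^2(\mu)$ and every $N\ge1$,
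\[
\cE^{\mathrm{sh}}_{CN}(f)\le2\,\cE_N(f).
\]
In particular, $N^{\mathrm{sh}}(f,\sqrt2\,\epsilon)\le C\,N(f,\epsilon)$ for every target $f$ and every $\epsilon>0$.
\end{thm}

\begin{proof}
Lemmas \ref{lem:sob} and \ref{lem:rough} give $\cA_{h^{2s}}(\psi_z)\ge c\,\cS_h(\psi_z)\ge ch^3$. That is, $\ell_\lambda(z)\ge c\lambda^{-1/(1+\beta)}$ for $\lambda\le1$. Since $\beta=3/d<1$, Corollary \ref{cor:power}(i) yields
\[
\cA_\lambda(f)\le2\,\cE_N(f),\qquad\lambda=cN^{-1-\beta}.
\]
By Lemmas \ref{lem:sob} and \ref{lem:shallow}, $\cH$ embeds continuously in $\cH^{\mathrm{sh}}$. Hence $\cA^{\mathrm{sh}}_{c'\lambda}\le\cA_\lambda$ for a fixed $c'>0$. By Lemma \ref{lem:shallow} and Corollary \ref{cor:power}(ii), $\cE^{\mathrm{sh}}_{CN}\le\cA^{\mathrm{sh}}_{c'\lambda}$ when $C$ is large enough.
\end{proof}

\begin{rem}[Comparison with deep kernel results]
Bietti and Bach \cite{BB21} showed that the usual deep and shallow ReLU kernels on the sphere have essentially the same RKHS. Theorem \ref{thm:depth} concerns the number of features, uses no rotational symmetry of the deep model, and allows unbounded outer coefficients. Its constant depends on the model. It therefore leaves room for separations that grow with $d$, or that appear as $\rho$ concentrates on atoms. Any such separation is still governed, up to a square, by Theorem \ref{thm:square}.
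\end{rem}

\end{document}
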